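# How Long Pure Strategies Remain Optimal against the Hedge Algorithm in Repeated 2×2 Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Mu found the optimal sequence of pure actions against Hedge in repeated $2\times2$ zero-sum games with rational entries. This paper shows how far the optimality of pure play extends when mixed strategies are allowed and Hedge observes their expected losses. We fix a $2\times2$ game with a unique, completely mixed equilibrium, and take a small constant learning rate $\eta$. The answer is governed by the discrepancy of the multiples of $\omega$, an equilibrium probability of Hedge's opponent. If the equilibrium strategy of the Hedge player is not uniform, the first horizon at which mixing helps is $\Theta(\eta^{-2})$ for rational $\omega$, but $\exp(\Theta(\eta^{-2}))$ for badly approximable $\omega$. In the latter case we find the sharp discrepancy threshold. For every irrational $\omega$, pure play eventually loses an amount linear in the horizon $T$. In each finite zero-sum game this loss is $O(\eta+\eta^3T)$, and the $2\times2$ games with rational $\omega$ attain that order once $\eta^2T$ exceeds a constant.

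## 1 Introduction

The subject of this paper is the exact optimal strategy against a known learning algorithm. Every move against a learner earns a payoff and also changes the learner's later behavior. A mixed strategy can move the learner to states that no pure action reaches, so it may be useful even against a deterministic learner.

Braverman et al. [1] and Deng et al. [2] studied how to exploit no-regret learners in auctions and in general games. For the Hedge algorithm [3], Guo and Mu [4] obtained an exact solution in $2\times2$ zero-sum games with rational entries and no dominant action. At learning rates of order $T^{-1/2}$, the optimal pure play is periodic except for a short final segment. They justify the restriction to pure play by viewing a mixed sequence as a lottery over pure ones. This is valid when Hedge updates on sampled actions. It does not apply when the mixed strategy itself enters the update, as in their updating formula and in the full-information model of later work.

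In that model, Assos, Dagan and Daskalakis [5] approximate the mixed optimum within $O(\eta T)$. Su and Vlatakis-Gkaragkounis [6] study the order of the surplus over the game value. In [7] they show that pure play retains these orders and comes within the regret bound $O(1/\eta+\eta T)$ of the mixed optimum. These results do not decide whether an optimal pure play is optimal.

The difficulty is that a single mixed action has a small cost and a much smaller effect on every later stage. Whether these effects add up or cancel is a question of arithmetic. Let $\Gamma_T$ be the gain from allowing mixed strategies, and let $T_{\rm mix}$ be the first horizon with $\Gamma_T>0$. For a fixed $2\times2$ game with a unique, completely mixed equilibrium, we prove the following as $\eta\to0$. The middle column also assumes that the equilibrium strategy of the Hedge player is not uniform.

| Equilibrium probability $\omega$ of the opponent | $T_{\rm mix}$ | $\Gamma_T/T$ as $T\to\infty$ |
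|---|---|---|
| rational | $\Theta(\eta^{-2})$ | $\Theta(\eta^3)$ |
| badly approximable | $\exp(\Theta(\eta^{-2}))$ | $\exp(-\Theta(\eta^{-2}))$ |
| any irrational | finite | at least $\exp(-O(\eta^{-2}))$ |

So the regime $\eta^2T=\Theta(1)$ of [4] is exactly where its solution stops being optimal among mixed plays. We give an integer game in which this already happens at the standard learning rate. The gains are small, since $\Gamma_T=O(\eta+\eta^3T)$ in every fixed finite game. At the standard rate, this improves the bound on the gap from the $O(T^{1/2})$ given by [7, Proposition 5] to a tight $O(T^{-1/2})$.

Our proofs use the exchange of adjacent actions from [4] and the potential decomposition stated in [6]. The general upper bound uses rounding with balanced prefixes, as in [7]. The link between sawtooth sums and discrepancy is known; see Veerman [8]. The reduction to a function on a circle resembles Bousch's treatment of Sturmian optimization [9], and our block shifts resemble defects in the Frenkel–Kontorova model [10].

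**Paper Organization:** Section 2 states the problem. Section 3 relates it to a rotation of the circle. Section 4 locates $T_{\rm mix}$, and Section 5 estimates $\Gamma_T$. Section 6 examines the assumptions, and Section 7 concludes.

## 2 Problem Formulation

Let $A=(a_{ij})$ be a real $2\times2$ matrix, giving the loss of player X and the payoff of player Y. Player Y chooses mixed strategies $y_1,\dots,y_T$. Player X uses Hedge with a uniform start:
$$x_{i,t}\ \propto\ \exp\Big(-\eta\sum_{s<t}(Ay_s)_i\Big).\tag{1}$$
Let $V_T^{\rm mix}$ and $V_T^{\rm pure}$ be the maxima of $\sum_t x_t^{\top}Ay_t$ over mixed and over pure sequences. Put
$$\Gamma_T=V_T^{\rm mix}-V_T^{\rm pure},\qquad T_{\rm mix}=\min\{T:\Gamma_T>0\}.$$
We ask two questions.

(i) How large is $T_{\rm mix}$?

(ii) How fast does $\Gamma_T$ grow afterwards?

First, as in [4], we assume that neither player has a dominant action. We label the actions so that $\Delta_1=a_{11}-a_{21}>0$ and $\Delta_2=a_{12}-a_{22}<0$. In the unique equilibrium, X uses the first action with probability $p^*\in(0,1)$, and Y uses the second action with probability
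$$\omega=\frac{\Delta_1}{\Delta_1+|\Delta_2|}.$$
We write
$$\alpha=\eta\Delta_1,\qquad \beta=\eta|\Delta_2|,\qquad \ell=\alpha+\beta,\qquad \varepsilon=\alpha\beta=\eta^2|\Delta_1\Delta_2|.$$

Second, $A$ is fixed, and $\eta$ is sufficiently small in terms of $A$ and of any tolerance $\gamma$ in a statement. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $A$ and $\gamma$. A term $O_\eta(1)$ may also depend on $\eta$, but not on $T$.

The answers involve the *discrepancy*
$$d_n=\sup_{B}\Big|\#\{0\le t<n:\ t\omega\bmod 1\in B\}-n|B|\Big|,\qquad N(K)=\min\{n:d_n\ge K\},$$
where $B$ ranges over the arcs of $\mathbb R/\mathbb Z$. The sequence $d_n$ is subadditive, satisfies $|d_{n+1}-d_n|\le1$, and has $1\le d_n\le n$ for $n\geq1$. Schmidt's theorem [11] gives $\max_{k\le n}d_k\ge c\ln n$. Hence
$$K\le N(K)\le e^{CK}\qquad(K\ge1).\tag{2}$$
For irrational $\omega$, let $q_k$ be the denominators of its continued fraction convergents, and let $q^+(N)$ be the least $q_k\ge N$. The number $\omega$ is *badly approximable* if $q_{k+1}/q_k$ is bounded. Every quadratic irrational has this property.

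## 3 Method: Reduction to a Rotation of the Circle

### 3.1 The State and the Threshold Rule

Let $\sigma(u)=1/(1+e^{-u})$. By (1), $x_{1,t}=\sigma(u_t)$, where
$$u_1=0,\qquad u_{t+1}=u_t+b_t,\qquad b_t=-\eta(\Delta_1,\Delta_2)y_t\in[-\alpha,\beta].$$
We call $u_t$ the *state* and $b_t$ the *step*. The pure steps are $-\alpha$ and $\beta$. If $v$ is the value of the game, expanding the payoff around the equilibrium gives
$$J:=\eta\Big(\sum_{t=1}^T x_t^\top Ay_t-vT\Big)=\sum_{t=1}^T\big(p^*-\sigma(u_t)\big)b_t.\tag{3}$$
Put $u^*=\sigma^{-1}(p^*)$. We often use the expansion $\sigma(u)=\frac12+\frac u4-\frac{u^3}{48}+O(u^5)$.

From state $u$, the advantage of the steps $(\beta,-\alpha)$ over $(-\alpha,\beta)$ is
$$E(u)=\alpha\sigma(u+\beta)+\beta\sigma(u-\alpha)-\ell\sigma(u).$$
This is the exchange function of [4]. The function $\sigma$ is strictly convex on $(-\infty,0]$ and strictly concave on $[0,\infty)$. So $E>0$ for $u\le-\beta$ and $E<0$ for $u\ge\alpha$. In between,
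$$E(u)=-\frac{\varepsilon\ell}{16}\Big(u-\frac{\alpha-\beta}3\Big)+O(\eta^6),\qquad E'(u)=-\frac{\varepsilon\ell}{16}+O(\eta^5).$$
Thus $E$ changes sign exactly once, at $\theta=(\alpha-\beta)/3+O(\eta^3)$.

The *threshold rule* takes the step $b(u)=\beta$ if $u<\theta$, and $b(u)=-\alpha$ otherwise. The map $F(u)=u+b(u)$ permutes $I=[\theta-\alpha,\theta+\beta)$. An orbit starting in $[-2\ell,2\ell]$ enters $I$ within $O(1)$ stages. Inside $I$, both steps recur with gaps $O(1)$.

Define the *phase* $\xi(u)=(u-\theta+\alpha)/\ell\bmod1$. Either pure step decreases the phase by $\omega$ modulo $1$, so $F$ acts on $I$ as a rotation. The initial state lies in $I$, and
$$\xi(0)=(1+\omega)/3+O(\eta^2).\tag{4}$$

**Lemma 3.1.** *Fix a starting state $w$ and the number of uses of each pure step. An optimal order follows the threshold rule until one step is used up, and then repeats the other.*

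*Proof.* Start from the order with all steps $-\alpha$ first, and exchange adjacent steps. This shows that the payoff of any order is a constant plus $\sum E(w+i\beta-j\alpha)$. The sum is over the pairs for which the $(i+1)$-th step $\beta$ precedes the $(j+1)$-th step $-\alpha$. The stated order selects exactly the pairs with $w+i\beta-j\alpha<\theta$, which give the positive terms. ∎

We call this order *canonical*. It consists of a *threshold part* and a final *run*.

**Lemma 3.2.** *(a) Some optimal pure play is canonical, and its run has $O(1/\eta)$ stages.*

*(b) Some optimal mixed play has a time $\tau\le T+1$ such that $|u_t|\le\ell$ for $t\le\tau$, and the remaining steps form a run of $O(1/\eta)$ equal pure steps.*

*Proof.* Optimality of the last step implies $u_T\le u^*$ if $b_T=\beta$, and $u_T\ge u^*$ if $b_T=-\alpha$. So a final run that starts at a state $O(\eta)$ has $O(1/\eta)$ stages. With Lemma 3.1, this proves (a).

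For (b), take a maximizer of (3). Delete its zero steps, and restore its length by appending pure steps with nonnegative payoff. Since $J$ is affine in $b_T$, we may also take $b_T$ pure.

Two consecutive steps cannot both be non-pure. To see this, fix the outer states $u,u''$ and vary the middle state $w$. The second derivative of the payoff is $2\sigma'(w)-\sigma''(w)(u''-w)$, which is positive because $|\sigma''|\le\sigma'$.

For distinct nonzero steps $b,b'$, the advantage of $(b,b')$ over $(b',b)$ from state $u$ is
$$bb'(b'-b)\,\sigma[u,u+b,u+b'],$$
where the last factor is a second divided difference. That factor is negative when $u\ge\alpha$. So if $t<T$, $u_t\ge\alpha$ and $b_t>0$, optimality forces $0<b_{t+1}\le b_t$. The preceding paragraph then forces $b_t=\beta$. By induction, all steps from $t$ on equal $\beta$.

Symmetrically, if $u_t\le-\beta$ and $b_t<0$, all steps from $t$ on equal $-\alpha$. Let $\tau$ be the first time either situation occurs, or $T+1$ if neither does. Up to that time the state cannot leave $[-\ell,\ell]$. ∎

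### 3.2 Sums along the Rotation

Let $\psi(\xi)=\frac12-\{\xi\}$, where $\{\cdot\}$ is the fractional part, and let $S_n(\xi)=\sum_{t=0}^{n-1}\psi(\xi-t\omega)$. The following facts are standard.

**Lemma 3.3.** *(a) $\sup S_n=-\inf S_n=d_n/2$, and $S_n(\xi+\delta)\ge S_n(\xi)-n\delta$ for $\delta\ge0$.*

*(b) If $\omega=r/q$ in lowest terms, then $S_n(\xi)=\frac nq\psi(q\xi)+O(1)$, with no error when $q\mid n$. Hence $d_n=n/q+O(1)$.*

*(c) If $\omega$ is irrational, then $d_{q_k}\le2$, and any $q_k$ consecutive points of an orbit meet every closed arc of length $2/q_k$. Moreover, $d_n\ge n/(2q_k)$ for $n\le q_{k+1}/2$.*

*Proof.* (a) The indicator of an arc $[a,a')$, minus its length, equals $\psi(\cdot-a)-\psi(\cdot-a')$. Thus $d_n=\sup S_n-\inf S_n$. The function $S_n$ is right-continuous, and $S_n((n-1)\omega-\xi)=-S_n(\xi)$ away from its jumps. It has slope $-n$ and jumps only upward.

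(b) This follows from $\sum_{j=0}^{q-1}\psi(\xi+j/q)=\psi(q\xi)$.

(c) The convergent $r_k/q_k$ is within $1/(q_kq_{k+1})$ of $\omega$. So the points $t\omega$ with $t<q_k$ are displaced from distinct multiples of $1/q_k$, in one direction, by less than $1/q_k$. This gives the first two claims. For $t<q_{k+1}/2$ the displacement is less than $1/(2q_k)$, which leaves an arc of that length empty. ∎

Define $\rho(u,b)=\sigma(u+b)-\sigma(u)-\sigma'(u)b$. Write $z=u_{T+1}$. Differentiating (3) and telescoping gives
$$\frac{\partial J}{\partial b_t}=p^*-\sigma(z)+\sigma(u_{t+1})-\sigma(u_t)+\sum_{s>t}\rho(u_s,b_s).\tag{5}$$

We also rewrite the stage payoff. Let $\Phi(u)=\ln(1+e^u)$ and
$$g(u,b)=\Phi(u+b)-\Phi(u)-\sigma(u)b-\lambda b,$$
with $\lambda$ chosen so that $g(\theta,\beta)=g(\theta,-\alpha)$. Then $\partial_ug=\rho$ and
$$J=\sum_t g(u_t,b_t)+(p^*+\lambda)z-\Phi(z)+\Phi(0).\tag{6}$$
The equation $E(\theta)=0$ now reads $g(\theta+\beta,-\alpha)=g(\theta-\alpha,\beta)$. Hence $f(\xi(u))=g(u,b(u))$, for $u\in I$, defines a continuous, piecewise smooth function on the circle. Its derivative is $\ell\rho(u,b(u))$. Put $\Theta_n(\xi)=\sum_{t=0}^{n-1}f(\xi-t\omega)$.

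The next lemma connects the game to discrepancy.

**Lemma 3.4.** *For $|w|\le2\ell$ and all $n$,*
$$\sum_{t=0}^{n-1}\rho\big(F^tw,b(F^tw)\big)=\frac{\varepsilon\ell}{16}S_n(\xi(w))+O(\eta^3+\eta^5d_n).$$
*In particular, $\Theta_n'=\frac{\varepsilon\ell^2}{16}S_n+O(\eta^4+\eta^6d_n)$ almost everywhere.*

*Proof.* Each term is $O(\eta^3)$. After $O(1)$ stages, the orbit merges with that of the point of $I$ having the same phase. So assume $w\in I$.

We have $\rho(u,b)=-(3ub^2+b^3)/48+O(\eta^5)$. Both pure steps satisfy $b^2=(\beta-\alpha)b+\varepsilon$, which gives
$$3ub^2+b^3=3\varepsilon\Big(u-\frac{\beta-\alpha}6\Big)+P(u+b)-P(u),$$
where $P(u)=\frac32(\beta-\alpha)u^2+\big(\varepsilon-\frac12(\beta-\alpha)^2\big)u$. The midpoint of $I$ is $(\beta-\alpha)/6+O(\eta^3)$. Therefore, on $I$, the function $\rho(u,b(u))$ equals
$$\frac{\varepsilon\ell}{16}\psi(\xi(u))-\frac{P(Fu)-P(u)}{48}$$
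plus a remainder whose supremum and total variation are $O(\eta^5)$.

The remainder has mean zero, because $f'$, $\psi$ and $P\circ F-P$ do. Koksma's inequality [12] bounds the sum of a mean-zero function over $n$ consecutive orbit points by its variation times $d_n$. The terms in $P$ telescope to $O(\eta^3)$. ∎

## 4 Main Results I: the First Horizon at Which Mixing Helps

**Theorem 4.1.** *Suppose $p^*\ne\frac12$. Let $\kappa=4(2p^*-1)^2$ and $0<\gamma<\kappa$. For all sufficiently small $\eta$:*

*(i) $\Gamma_T=0$ for every $T\le N\big((\kappa-\gamma)/\varepsilon\big)$.*

*(ii) If $\omega$ is irrational, then $T_{\rm mix}\le3\,q^+\big(N((\kappa+\gamma)/\varepsilon)\big)$.*

We first bound the integrals of $S_n$ (Lemma 4.1), and then derive a criterion that excludes a mixed step (Lemma 4.2). Part (ii) will follow from the first-order conditions for (5).

**Lemma 4.1.** *For every $\gamma'>0$ there is $K_0=K_0(\omega,\gamma')$ with the following property. If $K\ge K_0$ and $d_n\le K$, then every arc $B$ of length $\delta$ satisfies*
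$$\Big|\int_BS_n\Big|\le(1+\gamma')\,\delta(1-\delta)\frac K2.$$

*Proof.* Since $S_n$ has mean zero, we may assume $\delta\le\frac12$.

Let $\omega=r/q$. Then $|\int_B\psi(q\xi)\,d\xi|\le\{q\delta\}(1-\{q\delta\})/(2q)$. This equals $\delta(1-q\delta)/2$ if $q\delta<1$, and is at most $\delta/8$ otherwise. In both cases it is at most $\delta(1-\delta)/2$. By Lemma 3.3(b), $|\int_BS_n|\le(K+O(1))\delta(1-\delta)/2$.

Let $\omega$ be irrational. If $\delta\le\gamma'/(1+\gamma')$, the bound $\delta K/2$ suffices. Otherwise we use Fourier series. For $j\neq0$, the $j$-th coefficient of $S_n$ has modulus at most $1/(4\pi|j|\,\|j\omega\|)$, where $\|\cdot\|$ is the distance to $\mathbb Z$. That of $1_B$ has modulus at most $1/(\pi|j|)$. Use these bounds for $|j|\le M$, and use Cauchy–Schwarz with $|S_n|\le K/2$ for $|j|>M$. This gives $|\int_BS_n|\le C_M+K/\sqrt M$, with $C_M$ independent of $n$ and $B$. Choose $M$ large, and then $K_0$ large. ∎

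**Lemma 4.2.** *Fix $m>0$ and $0<\gamma<16m$. Let $\Psi$ be Lipschitz on $[-\alpha,\beta]$, and suppose that for some $c_0,\xi_0\in\mathbb R$,*
$$\Psi'(b)=c_0+mb+\frac{\varepsilon\ell}{16}S_n(\xi_0+b/\ell)+O(\eta^2)\quad\text{almost everywhere.}$$
*If $\varepsilon d_n\le16m-\gamma$ and $\eta$ is small, then $\Psi$ attains its maximum only at endpoints.*

*Proof.* Let $b=-\alpha+\delta\ell$ with $0<\delta<1$. Integration gives, for an arc $B$ of length $\delta$,
$$(1-\delta)\Psi(-\alpha)+\delta\Psi(\beta)-\Psi(b)=\delta(1-\delta)\ell^2\Big(\frac m2+O(\eta)\Big)-\frac{\varepsilon\ell^2}{16}\int_BS_n.$$
Apply Lemma 4.1 with $K=(16m-\gamma)/\varepsilon$. The right side is at least
$$\delta(1-\delta)\ell^2\Big(\frac m2-\frac{(1+\gamma')(16m-\gamma)}{32}-O(\eta)\Big).$$
This is positive when $\gamma'$, and then $\eta$, are small. ∎

*Proof of Theorem 4.1.* The reflection $u\mapsto-u$ replaces $(p^*,\omega)$ by $(1-p^*,1-\omega)$ and preserves $d_n$ and $q^+$. So assume $u^*>0$. Put
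$$h=\sigma'(u^*)=p^*(1-p^*),\qquad m=\tfrac14-h=\kappa/16.$$
We have $\rho(u,b)=\frac b2(\sigma'(u+b)-\sigma'(u))+O(\eta^3)$. So any run of $O(1/\eta)$ equal steps has $\sum\rho=O(\eta)$. For a run of steps $\beta$ from a state $O(\eta)$ to $u^*+O(\eta)$, the same formula gives
$$\sum\rho=-\beta m/2+O(\eta^2).\tag{7}$$

**Part (i).** Take the optimal mixed play of Lemma 3.2(b). Suppose it is not pure, and let $t$ be its last non-pure stage. Then $|u_t|\le\ell$ and $z=O(1)$. By Lemma 3.1 we may put the later steps in canonical order. Let $n<T$ be the length of their threshold part, so that $\varepsilon d_n<\kappa-\gamma$.

The derivative (5) vanishes at $t$. Its last sum is $O(\eta)$, by Lemma 3.4 and the bound for runs. Hence $z=u^*+O(\eta)$.

For $w\in[u_t-\alpha,u_t+\beta]$, let $W(w)$ be the best payoff obtainable from $w$ by reordering the steps after $t$. The canonical order from $w$ ends at $z+w-u_{t+1}=u^*+O(\eta)$. So its run consists of $u^*/\beta+O(1)$ steps $\beta$, and its threshold part has length $n+O(1)$.

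The function $W$ is a maximum of finitely many smooth functions. Wherever it is differentiable,
$$W'(w)=\sigma(w)-\sigma(z+w-u_{t+1})+\sum\rho,$$
with the sum taken along that canonical order. By (7) and Lemma 3.4, the function
$$\Psi(b)=(p^*-\sigma(u_t))b+W(u_t+b)$$
satisfies the hypothesis of Lemma 4.2 with slope $m=\frac14-h$. But the interior point $b_t$ maximizes $\Psi$, a contradiction.

**Part (ii).** Let $K=(\kappa+\gamma)/\varepsilon$, $n=N(K)$ and $q=q^+(n)$. Then $K\le d_n\le K+1$. By Lemma 3.3(a), $S_n\ge K/2-3$ on an arc of length $2/n$. By Lemma 3.3(c), the threshold orbit of $0$ has its phase in this arc at some time $t_0\le q$. Consider the horizons
$$T=t_0+n+\lceil u^*/\beta\rceil+j,\qquad j_0\le j\le j_0+j_1,$$
where the constants $j_0,j_1$ are chosen below. Since $q\ge n\ge K$, these horizons are at most $3q$ for small $\eta$. Suppose that $\Gamma_T=0$ for all of them.

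For each such $T$, take a canonical optimal pure play. It also maximizes $J$ over mixed plays. Its last step is $\beta$, because a last step $-\alpha$ would require $u_T\ge u^*$, which is possible only during an upward run. Hence $z\le u^*+\beta$.

Let $\tau-1$ be the last stage with step $-\alpha$. The play follows the threshold rule up to that stage, and there $\partial J/\partial b_{\tau-1}\le0$. By (5), $\sigma(z)\ge p^*-O(\eta)$. Thus $z=u^*+O(\eta)$ and $\tau=t_0+n+j+O(1)$, with constants independent of $j$. Choose $j_0$ so that $\tau\ge t_0+n$. Put
$$\Lambda=-h(z-u^*)-\beta m/2.$$

We bound $\Lambda$ from both sides. Choose a stage $t=t_0+O(1)$ with $b_t=-\alpha$. By (5), (7) and Lemma 3.4,
$$0\ge\frac{\partial J}{\partial b_t}\ge\Lambda-\frac\alpha4+\frac{(\kappa+\gamma)\ell}{32}-O(\eta^2).\tag{8}$$
Next, replace $b_\tau=\beta$ by $b\in[-\alpha,\beta]$ and keep all other steps. By (5) and (7), the derivative in $b$ is $\Lambda-h(b-\beta)+b/4+O(\eta^2)$. Its average over $[-\alpha,\beta]$ is nonnegative by optimality, so
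$$0\le\Lambda+\frac{h\ell}2+\frac{\beta-\alpha}8+O(\eta^2).\tag{9}$$

Since $\kappa=4-16h$, inequalities (8) and (9) confine $\Lambda$ to an interval of length at most $(h-\gamma/32+O(\eta))\ell$, or are already inconsistent. Since $h\le\frac14$, they confine $z$ to an interval of length $(1-\gamma/16)\ell$ that does not depend on $j$.

However, $\xi(z)=\xi(0)-T\omega$. Choose $j_1$ so that any $j_1$ consecutive multiples of $\omega$ meet every open arc of length $\gamma/16$. Then some $j$ puts $z$ outside the interval, a contradiction. ∎

**Corollary 4.1.** *Suppose $p^*\ne\frac12$, and let $\eta\to0$.*

*(a) If $\omega=r/q$ in lowest terms, then $(\kappa-o(1))q/\varepsilon\le T_{\rm mix}\le(24+o(1))q/\varepsilon$.*

*(b) If $\omega$ is badly approximable, then $\ln T_{\rm mix}=\Theta(\eta^{-2})$, and*
$$\eta^2|\Delta_1\Delta_2|\max_{n\le T_{\rm mix}}d_n\ \longrightarrow\ 4(2p^*-1)^2.$$

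*(c) For almost every $\omega$, $\ln T_{\rm mix}=\eta^{-2+o(1)}$.*

*Proof.* Part (a) follows from Theorem 4.1(i), Lemma 3.3(b) and Theorem 5.2 below.

In (b), we have $d_n=O(\ln n)$ [12] and $q^+(N)=O(N)$. Theorem 4.1 and (2) give the first claim and the lower bound in the limit. For the upper bound, let $N=N((\kappa+\gamma)/\varepsilon)$, so that $T_{\rm mix}=O(N)$. Every $n\le T_{\rm mix}$ splits into $O(1)$ blocks of one convergent length and a remainder shorter than $N$. By subadditivity and Lemma 3.3(c), $d_n\le(\kappa+\gamma)/\varepsilon+O(1)$.

For almost every $\omega$, Khinchin's metric theorems give $d_n\le(\ln n)^{1+o(1)}$ and $q_{k+1}\le q_k^{1+o(1)}$; see [12]. With Theorem 4.1 and (2), this proves (c). ∎

**Example 4.1.** Let $\varphi$ be the golden ratio and $A=\mathrm{diag}(1,\varphi)$. Then $\omega=\varphi^{-2}$, $\kappa=4\varphi^{-6}$ and $\varepsilon=\varphi\eta^2$. Ramshaw [13] proved that $\limsup d_n/\ln n=1/(5\ln\varphi)$ for this rotation. Hence $\liminf K^{-1}\ln N(K)=5\ln\varphi$, and Theorem 4.1 gives
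$$\liminf_{\eta\to0}\ \eta^2\ln T_{\rm mix}=20\varphi^{-7}\ln\varphi\approx0.33.$$
If the entry $\varphi$ is replaced by any fixed nearby rational, $T_{\rm mix}$ drops to $\Theta(\eta^{-2})$.

## 5 Main Results II: the Gain from Mixing

In this section $p^*=\frac12$ is allowed.

**Theorem 5.1.** *If $\omega$ is irrational, then for all sufficiently small $\eta$,*
$$\frac{c}{\eta\,N(10/\varepsilon)^2}\le\liminf_{T\to\infty}\frac{\Gamma_T}T\le\limsup_{T\to\infty}\frac{\Gamma_T}T\le\frac{C}{\eta\,N(3/\varepsilon)^2}.$$
*In particular, both limits are at least $\exp(-C/\eta^2)$. For badly approximable $\omega$, both are $\exp(-\Theta(\eta^{-2}))$.*

**Theorem 5.2.** *Let $\omega=r/q$ in lowest terms and $\gamma>0$. For all sufficiently small $\eta$ and all $T\ge(24+\gamma)q/\varepsilon$,*
$$c\,\eta^3T\le\Gamma_T\le C\eta^3T.$$

The denominator $q$ is the period $T^*$ of [4]. Both lower bounds come from shifting the phase of a long block (Lemma 5.1). The upper bound in Theorem 5.1 comes from excluding mixed steps on shorter blocks (Lemma 5.2).

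### 5.1 Two Estimates for a Block

**Lemma 5.1.** *Suppose a play follows the threshold rule inside $I$ for $n\ge C$ stages, starting at phase $\xi$. Let $|\delta|\le\min(\omega,1-\omega)$. One can change this block, keeping both end states, so that $J$ increases by at least*
$$\ell^2\left[\frac\varepsilon{16}\int_\xi^{\xi+\delta}S_n-|\delta|\Big(\frac14+O(\eta^2+\eta^4d_n)\Big)\right].$$

*Proof.* Let $\delta>0$. Let $i$ be the first stage of the block with step $-\alpha$, and $k$ the last with step $\beta$. They lie within $O(1)$ of the two ends. For $i<s\le k$, replace $u_s$ by the point of $I$ with phase $\xi(u_s)+\delta$.

We have $u_{i+1}<\theta+\beta-\alpha$, $u_k<\theta$ and $\delta\ell\le\min(\alpha,\beta)$. So these two states move up by exactly $\delta\ell$. The new steps at $i$ and $k$ are $-\alpha+\delta\ell$ and $\beta-\delta\ell$, and all steps between them follow the threshold rule.

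By (6), the change in $J$ is the change in $\sum g$. Here $\partial_bg=b/4-\lambda+O(\eta^3)$ and $\partial_ug=O(\eta^3)$. So stages $i$ and $k$ together lose at most $\delta\ell(\ell/4+O(\eta^3))$. The stages between them gain $\Theta_n(\xi+\delta)-\Theta_n(\xi)+O(\delta\eta^4)$. Now apply Lemma 3.4.

For $\delta<0$, exchange the roles of the two pure steps. ∎

**Lemma 5.2.** *Let $q\geq1$ be an integer such that $\varepsilon d_n\le3$ for all $n\le q$. Then the maximum of $J$ over mixed plays is at most $\frac Tq\max\Theta_q+O_\eta(1)$.*

*Proof.* Let $H_n(w)=\sum_{t=0}^{n-1}g(F^tw,b(F^tw))$. These functions are continuous, by induction on $n$. Indeed, $H_1$ is continuous by the choice of $\lambda$. For $n\geq1$, the only possible jump of $H_{n+1}(w)=g(w,b(w))+H_n(Fw)$ is at $\theta$. There the two branches begin with $(\beta,-\alpha)$ and $(-\alpha,\beta)$, and they agree because $E(\theta)=0$.

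Choose a constant $n_0$ with $F^{n_0}[-2\ell,2\ell]\subset I$. We claim that for $|u|\le\ell$, $b\in[-\alpha,\beta]$ and $n_0\le n<n_0+q$,
$$g(u,b)+H_n(u+b)\le H_{n+1}(u).\tag{10}$$
For pure $b$, both sides are sums along pure paths of equal length from $u$. The paths end in $I$ with equal phases, hence at the same state. So Lemma 3.1 gives (10).

For general $b$, Lemma 3.4 shows that the left side satisfies the hypothesis of Lemma 4.2 with $m=\frac14$, since $\varepsilon d_n\le3+\varepsilon n_0\le\frac72$. Its maximum is therefore at a pure step. This proves (10).

Take the play of Lemma 3.2(b). For $s+q\le\tau$, summing (10) gives
$$\sum_{t=s}^{s+q-1}g(u_t,b_t)+H_{n_0}(u_{s+q})\le H_{n_0+q}(u_s)\le H_{n_0}(u_s)+\max\Theta_q.$$
Add this over consecutive blocks. By (2), $q=O_\eta(1)$. So the remaining stages and the boundary terms, including those in (6), contribute $O_\eta(1)$. ∎

### 5.2 Irrational Games

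*Proof of Theorem 5.1.* **Lower bound.** Let $K=10/\varepsilon$, $N=N(K)$ and $\delta=K/(40N)$. Since $K\le d_N=o(N)$, we have $\delta\le\min(\omega,1-\omega)$ for small $\eta$. By Lemma 3.3(a), $S_N\ge0.45K-1$ on some arc $[\xi_0,\xi_0+2\delta]$.

Take the optimal pure play of Lemma 3.2(a). Call a stage *good* if its phase is in $[\xi_0,\xi_0+\delta]$ and the block of $N$ stages starting there lies in the threshold part. By Lemma 5.1, shifting that block gains at least
$$\ell^2\delta\Big(\frac{4.5}{16}-\frac14-O(\eta^2)\Big)\ge\frac{\ell^2\delta}{40}.$$

By equidistribution there are $(\delta+o(1))T$ good stages as $T\to\infty$. Any $N$ consecutive stages contain at most $\delta N+d_N\le2K$ of them. A greedy choice therefore gives at least $T/(80N)-o(T)$ disjoint blocks. Their gains add, because their end states do not change. Hence
$$\eta\liminf\Gamma_T/T\ge c\,\ell^2K/N^2.$$
The factor $\ell^2K$ does not depend on $\eta$, so this is the stated bound.

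**Upper bound.** Let $K=3/\varepsilon$ and $N=N(K)$. Choose $q=q_k$ with $q_k<N\le q_{k+1}$. The threshold rule earns $J=T\int f+o(T)$, and $\Theta_q$ has mean $q\int f$. So Lemma 5.2 gives
$$\eta\limsup\Gamma_T/T\le(\max\Theta_q-\min\Theta_q)/q.\tag{11}$$

By Lemma 3.4, $\Theta_n$ has Lipschitz constant $O(\eta^4d_n)$. This is $O(\eta^4K)$ for $n<q$ and $O(\eta^4)$ for $n=q$. Since $\|q\omega\|\le1/N$, every $n<q$ satisfies
$$|\Theta_q(\xi-n\omega)-\Theta_q(\xi)|=|\Theta_n(\xi-q\omega)-\Theta_n(\xi)|\le C\eta^4K/N.$$
Every phase is within $2/q$ of one of the points $\xi-n\omega$ with $n<q$. Thus
$$\max\Theta_q-\min\Theta_q\le C\eta^4(K/N+1/q).$$
Lemma 3.3(c) gives $K>d_{\lfloor N/2\rfloor}\ge N/(6q)$. So the right side of (11) is $O(\eta^4K^2/N^2)=O(1/N^2)$.

The last two claims follow from (2), and from $d_n=O(\ln n)$ for badly approximable $\omega$. ∎

**Remark 1.** Guo and Mu observe that no pure play has a periodic state sequence when $\omega$ is irrational. Theorem 5.1 implies that some periodic *mixed* play has a higher long-run average than every pure play. To obtain one, take the play of Lemma 3.2(b) for a sufficiently long horizon, stop at $\tau$, return to state $0$ in $O(1)$ steps, and repeat.

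### 5.3 Rational Games

*Proof of Theorem 5.2.* The optimal pure play of Lemma 3.2(a) follows the threshold rule for $n=T-O(1/\eta)=(1-O(\eta))T$ stages. We may take $q\mid n$. Then $S_n(\xi)=\frac nq\psi(q\xi)$ and $d_n=n/q$.

By (4), $q\xi(0)=(q+r)/3+O(\eta^2)$. Its fractional part is therefore at distance at least $\frac16-O(\eta^2)$ from $\frac12$. Fix $0<\delta_1\le\frac1{12}$. Take $|\delta|=\delta_1/q$, with the sign that moves this fractional part toward $\frac12$. Lemma 5.1 gives
$$\eta\Gamma_T\ge\ell^2|\delta|\left[\frac{\varepsilon T}{16q}\Big(\frac16-\delta_1-O(\eta)\Big)-\frac14-O(\eta^2)\right].$$
We have $\varepsilon T/q\ge24+\gamma$. So the bracket is at least $c\,\varepsilon T$ when $\delta_1$ is small in terms of $\gamma$. This proves the lower bound. The upper bound follows from Theorem 6.1 below, because $\eta=O(\eta^3T)$ in this range. ∎

**Example 5.1.** The matrix $A=\mathrm{diag}(3,6)$ satisfies all the assumptions that [4] makes on the game. It has $q=3$ and $\varepsilon=18\eta^2$. At the rate $\eta=\sqrt{8\ln2/T}$ used there, $\varepsilon T/q=48\ln2>24$. So for every large $T$, no pure play is optimal, and $\Gamma_T=\Theta(T^{-1/2})$.

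**Remark 2.** The period found in [4] survives in the long run. Let $\omega=r/q$, and use one mixed step to reach a phase that maximizes $\Theta_q$. Then follow the threshold rule. This play is eventually $q$-periodic, and by Lemma 5.2 it is within $O_\eta(1)$ of $V_T^{\rm mix}$ for every $T$.

## 6 Some Discussions on Assumptions

### 6.1 If the Equilibrium Strategy of Player X Is Uniform

The constant $\kappa$ vanishes when $p^*=\frac12$, and mixing can then help almost at once. Consider matching pennies, where $\alpha=\beta$, with $T=3$. Let $\bar\sigma=\sigma-\frac12$, which is odd and strictly concave on $[0,\infty)$.

By symmetry, a pure play may start with the step $\alpha$. If its second step is $-\alpha$, it earns $J=\alpha\bar\sigma(\alpha)$. Otherwise it earns at most $\alpha(\bar\sigma(2\alpha)-\bar\sigma(\alpha))$, which is less. The steps $(\alpha,-\alpha/2,-\alpha)$ earn
$$\tfrac\alpha2\bar\sigma(\alpha)+\alpha\bar\sigma(\alpha/2)>\alpha\bar\sigma(\alpha).$$
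Hence $\Gamma_3>0$ for every $\eta>0$.

### 6.2 If the Players Have More Actions

Larger games cannot increase the order of the gain.

**Theorem 6.1.** *For every real matrix $A$ of any size, there is $C=C(A)$ such that, under the update (1), $\Gamma_T\le C(\eta+\eta^3T)$ for all $T$ and all $0<\eta\le1$.*

*Proof.* Fix a mixed sequence $(y_t)$. Consider the mixed sequences in which the cumulative weight of every action, at every time, lies between the floor and the ceiling of its value for $(y_t)$. These are the flows in a network with integer bounds: each stage sends one unit to the actions, and each action carries its total forward in time. Such a polytope has integer vertices. So there is a random pure sequence $(\tilde y_t)$ with $\mathbb E\tilde y_t=y_t$ and all cumulative errors at most $1$.

Now let $\Phi(z)=\ln\sum_ie^{z_i}$, $z_t=-\eta\sum_{s<t}Ay_s$ and $b_t=z_{t+1}-z_t$. Put $D(z,b)=\Phi(z+b)-\Phi(z)-\nabla\Phi(z)\cdot b$. Then
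$$\eta\sum_tx_t^\top Ay_t=\Phi(0)-\Phi(z_{T+1})+\sum_tD(z_t,b_t).$$
Rounding changes $z_t$ by a mean-zero vector $e_t=O(\eta)$. So the terminal term loses $O(\eta^2)$ in expectation.

Fix a stage, drop its index, and write $\zeta=e_{t+1}-e_t$. Taylor expansion, with derivatives taken at $z$, gives
$$D(z+e,b+\zeta)=\tfrac12\Phi''[b+\zeta,b+\zeta]+\tfrac12\Phi'''\big[b+\zeta,\,b+\zeta,\,e+\tfrac13(b+\zeta)\big]+O(\eta^4).$$
Subtract the same expansion for $D(z,b)$. The terms $\Phi''[b,\zeta]$ and $\Phi'''[b,b,e]$ have mean zero. Every other cubic term contains $\zeta$.

The forms $\Phi''$ and $\Phi'''$ are the second and third central moments under $x_t$. By Cauchy–Schwarz, each of those cubic terms is $O(\eta^2\sqrt Q)$, where $Q=\Phi''[\zeta,\zeta]$. The expected change at this stage is therefore at least
$$\mathbb E\big[\tfrac12Q-C\eta^2\sqrt Q\big]-O(\eta^4)\ge-O(\eta^4).$$
Sum over the stages and divide by $\eta$. Some pure sequence does at least as well as the expectation. ∎

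### 6.3 If Hedge Observes Sampled Actions

If X updates on an action drawn from $y_t$, every strategy of Y is a lottery over pure sequences. Then pure play is optimal at all horizons, as argued in [4]. Our lower bounds concern the feedback in (1), and do not contradict the results of [4] on pure plays.

## 7 Conclusion and Future Work

We compared pure and mixed play against full-information Hedge with a small learning rate, in $2\times2$ games without a dominant action. When $p^*\neq\frac12$, pure play is optimal until the discrepancy of $\omega$ approaches $4(2p^*-1)^2/(\eta^2|\Delta_1\Delta_2|)$. This constant is sharp for badly approximable $\omega$. For rational $\omega$, pure play fails at horizons of order $\eta^{-2}$. In all these games it eventually loses an amount linear in $T$.

We have not identified the optimal mixed play for irrational $\omega$. Remark 1 raises the question of whether a periodic play attains the best long-run average for almost every $\omega$. It is also open which quantity replaces $d_n$ in games with more actions.

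## References

[1] M. Braverman, J. Mao, J. Schneider, S. M. Weinberg. Selling to a no-regret buyer. *EC*, 2018.

[2] Y. Deng, J. Schneider, B. Sivan. Strategizing against no-regret learners. *NeurIPS*, 2019.

[3] Y. Freund, R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.* 55 (1997), 119–139.

[4] X. Guo, Y. Mu. The optimal strategy against Hedge algorithm in repeated games. arXiv:2312.09472, 2023.

[5] A. Assos, Y. Dagan, C. Daskalakis. Maximizing utility in multi-agent environments by anticipating the behavior of other learners. arXiv:2407.04889, 2024.

[6] Y. Su, E.-V. Vlatakis-Gkaragkounis. No coin left behind: maximizing strategic surplus against no-regret dynamics. arXiv:2604.05129, 2026.

[7] Y. Su, E.-V. Vlatakis-Gkaragkounis. The complexity of strategizing against no-regret learners: pure when it is easy, hard even when mixed. arXiv:2610.36261, 2026.

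[8] J. J. P. Veerman. Birkhoff sums: a survey of some recent research. Lecture slides, University of Toronto, 2024.

[9] T. Bousch. Le poisson n'a pas d'arêtes. *Ann. Inst. H. Poincaré Probab. Statist.* 36 (2000), 489–508.

[10] S. Aubry, P. Y. Le Daeron. The discrete Frenkel–Kontorova model and its extensions I. *Physica D* 8 (1983), 381–422.

[11] W. M. Schmidt. Irregularities of distribution VII. *Acta Arith.* 21 (1972), 45–50.

[12] L. Kuipers, H. Niederreiter. *Uniform Distribution of Sequences*, Chapter 2. Wiley, 1974.

[13] L. Ramshaw. On the discrepancy of the sequence formed by the multiples of an irrational number. *J. Number Theory* 13 (1981), 138–175.
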